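# Trading Correlation for Memory in Decentralized Control of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with limited memory can often earn more by sharing a source of randomness. In a decentralized partially observable Markov decision process (DEC-POMDP), such a source is modeled by a correlation device. A device can always be replaced by larger independent controllers, but how much larger they must be has been an open problem. We determine the answer up to an absolute constant factor. Let $D$ be the product of the number of system states, the number of device nodes, and the sizes of the local controllers, and let $\beta$ be the discount factor. We show that every correlated stochastic controller is matched or exceeded in value by deterministic independent controllers that are larger by a factor of $O(D/(1-\beta))$. There is no approximation error, and the bound does not depend on the probabilities or the rewards. We then prove that this factor is necessary, for any number of agents from two upward and all local controller sizes, even if the new controllers may randomize. In particular, a two-node device can save a number of nodes that is exponential in the number of agents. Finally, we give an algorithm that finds the replacement in expected time polynomial in the input length, $D$, and $1/(1-\beta)$.

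## 1. Introduction

Finite-state controllers are a standard way to represent policies for infinite-horizon decision problems with partial observability. When the number of nodes is limited, randomness becomes a second resource. A stochastic controller for a POMDP can outperform every deterministic one of the same size (Singh, Jaakkola, & Jordan, 1994). In a DEC-POMDP, where several agents act on separate observations, a further gain comes from a *correlation device*: a Markov chain that all agents see, but that carries no information about the system. Such devices have been used in bounded policy iteration (Bernstein, Hansen, & Zilberstein, 2005), nonlinear programming (Amato, Bernstein, & Zilberstein, 2007), and optimal policy iteration (Bernstein, Amato, Hansen, & Zilberstein, 2009).

It is natural to ask how much memory this randomness is worth. Bernstein et al. (2009, Theorem 1) showed that, from a given initial state, some finite independent controller does at least as well as any given correlated one. They posed the size of that controller as an open problem. Their argument selects a device sequence that is better than average and truncates it once discounting has made the rest negligible. The truncation point depends on the margin by which the sequence beats the average, and this margin can be arbitrarily small among problems of a fixed size. The argument therefore leaves open whether any bound exists in terms of the sizes and the discount factor.

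Other work on removing randomness does not supply such a bound. With unrestricted memory, pure policies suffice in POMDPs (Chatterjee, Doyen, Gimbert, & Henzinger, 2015), finite mixtures of pure policies attain all expected payoff vectors in a broad class of multi-objective MDPs (Main & Randour, 2025), and patient players in a repeated game can do without public randomization (Fudenberg & Maskin, 1991). With finite memory, the different forms of randomization are not equivalent (Main & Randour, 2022). Results on near-optimal finite-memory policies (Chatterjee, Saona, & Ziliotto, 2022; Kutay, Eryilmaz, & Shroff, 2026) allow a loss of value.

In this paper, we solve the problem. Suppose that the system has $|S|$ states, the device has $m$ nodes, and agent $i$ has $n_i$ nodes. We prove that the worst-case number of nodes that agent $i$ needs in order to do without the device is

$$\Theta\!\left(n_i\cdot\frac{|S|\,m\prod_j n_j}{1-\beta}\right),$$

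with absolute constants. The upper bound always holds. The lower bound holds whenever there are at least two agents, $m\ge2$, $|S|\ge44$, and $\beta\ge1/2$. Measured in bits, the extra memory is what it takes to store the state of the whole system, including every controller, and to count to $1/(1-\beta)$.

The upper bound removes private randomness as well as shared randomness, so it also applies to a single agent. Its proof rests on a decay estimate. The uncertainty in the return that is due to the controller's random choices shrinks, *relative to its own initial size*, within a time determined only by the dimension and the discount factor. This lets us truncate a random sequence without knowing the margin.

Section 2 defines the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives the algorithm, and section 6 closes with the questions that remain. Two technical lemmas are proved in the appendices.

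## 2. Formal Model of Correlated Control

We use the model of Bernstein et al. (2009). After recalling it, we rewrite a stochastic controller as a random sequence of deterministic rules.

### 2.1 Decentralized POMDPs

A DEC-POMDP has $k$ agents and a finite state set $S$. Agent $i$ has finite sets $A_i$ of actions and $\Omega_i$ of observations. At each step $t=0,1,\dots$, the agents choose a joint action $\vec a$ and earn $R(s,\vec a)$. The next state is drawn from $P(s'|s,\vec a)$ and a joint observation from $P(\vec o\,|\vec a,s')$. Each agent sees only its own component of $\vec o$. The objective is the expected sum of rewards, discounted by $\beta\in[0,1)$. We write $H=1/(1-\beta)$.

### 2.2 Controllers and Schedules

A *correlated joint controller* consists of a device and $k$ local controllers. The device is an autonomous Markov chain on $m$ nodes, and its current node $c$ is visible to everyone. Agent $i$ has a set $Q_i$ of $n_i$ nodes. It acts according to $P(a_i|c,q_i)$ and changes node according to $P(q_i'|c,q_i,a_i,o_i)$. The joint controller is *independent* if $m=1$. Its value for an initial state distribution is the value of its best starting nodes.

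A *configuration* is a tuple $(s,q_1,\dots,q_k)$. We set

$$d=|S|\prod_i n_i,\qquad D=md.$$

The column vector $V_c\in\mathbb R^d$ lists the values of all configurations when the device starts at $c$.

A *rule* specifies, for every agent, an action map $Q_i\to A_i$ and a transition map $Q_i\times\Omega_i\to Q_i$. A *schedule* is an eventually periodic sequence of rules $uvvv\cdots$, and its *length* is $|u|+|v|$. Each agent can follow a schedule of length $L$ by pairing its node with its position in the schedule. The result is a deterministic independent controller in which agent $i$ has $n_iL$ nodes.

For a finite sequence of rules $w$, let $r_w\in\mathbb R^d$ be the expected discounted reward collected while following $w$. Let $B_w$ be $\beta^{|w|}$ times the transition matrix that $w$ induces on configurations. If $W(x)\in\mathbb R^d$ denotes the value vector of an infinite sequence $x$, then

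$$W(wx)=r_w+B_wW(x).$$

We use $y$ for row vectors, whose entries may have either sign. Note that $\|yB_w\|_1\le\beta^{|w|}\|y\|_1$.

### 2.3 Signals

At each step, let each agent draw two fresh uniform numbers from $[0,1]$. Through inverse distribution functions, the first number selects an action for each of its nodes. The second selects a successor for each node and observation, given that action. These choices form a random rule $\sigma$, and following it reproduces the law of the stochastic controller.

A *signal* is a triple $(c,\sigma,c')$ of positive probability, where $c$ and $c'$ are the current and next device nodes. The two numbers of agent $i$ matter only through partitions of $[0,1]$ into at most $n_i|A_i|$ and $n_i^2|A_i||\Omega_i|$ intervals. The set $\Sigma$ of signals thus satisfies

$$|\Sigma|\le m^2\prod_i n_i^3|A_i|^2|\Omega_i|.\tag{1}$$

A *path* is a sequence of signals, each starting at the device node where the previous one ends. We also regard it as a sequence of rules. For a finite path $w$ from $c$, let $p(w)$ be its probability and $c(w)$ its last node. Its *advantage* is

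$$e_w=r_w+B_wV_{c(w)}-V_c.$$

The signals are generated independently of the system. Hence $V_c=\mathbb E_c W$, where $W$ is the value vector of a random infinite path from $c$.

## 3. Replacing Randomness by a Schedule

In this section, we construct a short schedule that is at least as good as the random path. It consists of a prefix, which gains value over the average, and a periodic tail, which may lose some. The gain may be arbitrarily small, so we first need a scale on which to compare the two.

### 3.1 Dispersion

Define the *dispersion* at device node $c$ by

$$N_c(y)=\min_{a\in\mathbb R}\mathbb E_c\,|yW-a|.$$

This is a seminorm on $\mathbb R^d$. Since $|yV_c-a|\le\mathbb E_c|yW-a|$ for every $a$, we have

$$N_c(y)\le\mathbb E_c\,|y(W-V_c)|\le2N_c(y).\tag{2}$$

On average, revealing signals cannot increase the dispersion.

**Lemma 1** *Let $F$ be a finite set of finite paths from $c$, none a prefix of another. For all $y$,*

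$$\sum_{w\in F}p(w)N_{c(w)}(yB_w)\le N_c(y),\qquad \sum_{w\in F}p(w)|ye_w|\le2N_c(y).$$

**Proof:** Given that the random path begins with $w$, we have $W=r_w+B_wW'$, where $W'$ is the value vector of a random path from $c(w)$. Thus $\mathbb E_c[\,|yW-a|\mid w]\ge N_{c(w)}(yB_w)$ for every $a$, and $ye_w=\mathbb E_c[y(W-V_c)\mid w]$. The conditioning events are disjoint. Summing over them gives the first inequality and, with (2), the second. □

Discounting drives the dispersion to zero on an absolute scale. The following key lemma turns absolute decay into relative decay, after a delay that is linear in the dimension. It is proved in Appendix A.

**Lemma 2** *Let $C_1,\dots,C_J$ be real $n\times n$ matrices. For a seminorm $M$ on $\mathbb R^n$, put $(\Psi M)(y)=\sum_jM(yC_j)$. Suppose that a seminorm $N$ and a norm $\|\cdot\|$ satisfy $\Psi N\le N$ and $\Psi\|\cdot\|\le\frac14\|\cdot\|$. Then $\Psi^tN\le100^n\,2^{-t}N$ for all $t\ge0$.*

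The conclusion does not involve the ratio between $N$ and $\|\cdot\|$. In this respect the lemma resembles the joint spectral radius inequalities of Bochi (2003) and Breuillard (2021). Those concern the largest matrix product and have constants that grow with the dimension. Here we sum over products, and a fixed contraction factor suffices.

Let $\ell=\lceil H\ln4\rceil$, so that $\beta^\ell\le1/4$ and $\ell\le2.4H$. We call $\ell$ consecutive steps a *block*. View $\mathbb R^D$ as a direct sum of copies of $\mathbb R^d$, one per device node, with the $\ell_1$ norm and the seminorm $\sum_cN_c$. For each one-block path $w$ from $c$, take the linear map that sends $y$ in copy $c$ to $p(w)yB_w$ in copy $c(w)$ and annihilates the other copies. By Lemma 1, these maps satisfy the hypotheses of Lemma 2. Therefore

$$\sum_{w\text{ from }c,\ |w|=t\ell}p(w)N_{c(w)}(yB_w)\le100^D2^{-t}N_c(y).\tag{3}$$

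### 3.2 Periodic Tails

A periodic path reuses the same loop on many different vectors. We therefore need estimates that hold for all $y$ at once.

**Lemma 3** *Let $N$ be a seminorm on $\mathbb R^d$, and let $M$ be a random seminorm with finitely many outcomes and $\mathbb EM\le N$. With probability at least $1/2$, we have $M(y)\le2dN(y)$ for all $y$.*

**Proof:** Almost surely $M$ vanishes on the kernel of $N$, so we may pass to the quotient. By Auerbach's lemma, the quotient has a basis $(b_j)$ with $N(b_j)=1$ in which every coordinate of $y$ has absolute value at most $N(y)$. Then $M(y)\le N(y)\sum_jM(b_j)$. The sum has expectation at most $d$, and Markov's inequality applies. □

A *tail* from $c$ is a path $x=wvvv\cdots$ from $c$, where $v$ starts and ends at the same node. We call it *good* if

$$|y(W(x)-V_c)|\le2^{15d}N_c(y)\quad\text{for all }y.$$

The exponential factor is affordable because of (3).

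**Lemma 4** *For each device node $c$, there is a random tail from $c$, of length at most $152D\ell$, that is good with probability at least $1/4$.*

**Proof:** Observe the device only at the ends of blocks. Let $\rho(h)$ be the probability that this chain, started at $h$, returns to $h$ within $8m$ blocks. Call $h$ a *hub* if $\rho(h)\ge3/4$.

We first move to a hub. Let $c_0=c,c_1,\dots,c_{8m-1}$ be the first nodes observed. At most $m$ entries of this list are the last occurrence of their node, so $\sum_i\mathbb E\rho(c_i)\ge7m$. Some index $i$ thus has $\mathbb E[1-\rho(c_i)]\le1/8$, and then $c_i$ is a hub with probability at least $1/2$.

Draw a path $w$ of $i$ blocks, conditioned on ending at a hub, and let $h=c(w)$. By Lemma 1, the random seminorm $|ye_w|+N_h(yB_w)$ has expectation at most $6N_c(y)$. By Lemma 3, with probability at least $1/2$,

$$|ye_w|+N_h(yB_w)\le12d\,N_c(y)\quad\text{for all }y.\tag{4}$$

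Next we choose the loop. Let $F$ be the set of paths from $h$ that end at their first observed return to $h$ and use at most $8m$ blocks. No member of $F$ is a prefix of another, and each has at least one block. By Lemma 1, we may apply Lemma 2 in dimension $d$ to $N_h$ and the matrices $p(v)B_v$, $v\in F$.

Let $t=18d$, and let $F^t$ be the set of concatenations of $t$ members of $F$. This set is also prefix-free, and its total probability is at least $(3/4)^t$. Draw $v\in F^t$ with probability proportional to $p(v)$. Lemmas 1 and 2 give

$$\mathbb E\left[\,|ye_v|+100^{-d}2^tN_h(yB_v)\right]\le3(4/3)^tN_h(y).$$

We have $(4/3)^{18}<178$, $100(2/3)^{18}<1/14$, and $6d\cdot14^{-d}<1/2$. So by Lemma 3, with probability at least $1/2$ given $w$,

$$|ye_v|\le6d\cdot178^dN_h(y),\qquad N_h(yB_v)\le\tfrac12N_h(y)\quad\text{for all }y.\tag{5}$$

Suppose that (4) and (5) hold. Since $W(vvv\cdots)-V_h=\sum_{j\ge0}B_v^je_v$, (5) yields

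$$|y(W(vvv\cdots)-V_h)|\le12d\cdot178^dN_h(y).$$

For $x=wvvv\cdots$ we have $W(x)-V_c=e_w+B_w(W(vvv\cdots)-V_h)$. Hence, by (4),

$$|y(W(x)-V_c)|\le144d^2\,178^dN_c(y)\le2^{15d}N_c(y).$$

The length of $x$ is at most $8m\ell+18d\cdot8m\ell\le152D\ell$. □

### 3.3 The Upper Bound

It remains to choose the prefix. Let $T=26D\ell$ and $\omega(a)=a+|a|/2$. The function $\omega$ is $\frac32$-Lipschitz, and $\omega(a)>0$ exactly when $a>0$.

**Lemma 5** *Suppose $N_{c_0}(y)>0$. There is a device node $c$ such that every good tail $x$ from $c$ satisfies*

$$\sum_u p(u)\,\omega\big(y(W(ux)-V_{c_0})\big)>0,$$

*where $u$ ranges over the paths of length $T$ from $c_0$ to $c$.*

**Proof:** Let $\nu=N_{c_0}(y)$. For a random path from $c_0$, let $Z=y(W-V_{c_0})$, and let $u$ be its first $T$ signals. Since $\mathbb EZ=0$, (2) gives $\mathbb E\,\omega(Z)\ge\nu/2$.

Put $\delta(u)=2^{16D}N_{c(u)}(yB_u)$. By (3),

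$$\mathbb E\,\delta(u)\le2^{16D}100^D2^{-26D}\nu\le\nu/8.$$

Thus $\mathbb E[\omega(Z)-\frac32\delta(u)]>0$. Choose $c$ so that the event $c(u)=c$ makes a positive contribution to this expectation.

Let $x$ be a good tail from $c$, and condition on a prefix $u$ that ends at $c$. Then

$$Z-y(W(ux)-V_{c_0})=yB_u(W'-W(x)),$$

where $W'$ is the value vector of a random path from $c$. By (2) and goodness, the right side has expected absolute value at most $(2+2^{15d})N_c(yB_u)\le\delta(u)$. Therefore

$$\omega\big(y(W(ux)-V_{c_0})\big)\ge\mathbb E[\omega(Z)\mid u]-\tfrac32\delta(u).$$

Multiplying by $p(u)$ and summing proves the claim. □

These pieces combine to give the first main theorem.

**Theorem 1** *For every correlated joint controller and every device node $c_0$, the vector $V_{c_0}$ is a convex combination of value vectors of schedules of length at most $430DH$. Consequently, for every initial state distribution, some deterministic independent controller has at least the same value and gives each agent $i$ at most $430\,n_iDH$ nodes.*

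**Proof:** Fix any $y$. If $N_{c_0}(y)=0$, a good tail $x$ from $c_0$ has $yW(x)=yV_{c_0}$. Otherwise, Lemmas 4 and 5 give a prefix $u$ and a tail $x$ with $yW(ux)>yV_{c_0}$. In both cases the schedule has length at most $178D\ell\le430DH$.

There are finitely many schedules of length at most $430DH$, and we have shown that no $y$ strictly separates $V_{c_0}$ from their value vectors. So $V_{c_0}$ lies in their convex hull. For the last claim, let $c_0$ be the starting device node and $y$ the initial distribution on configurations. □

The convex combination lets us treat all initial states, or several objectives, at once.

**Corollary 1** *(a) Every correlated joint controller has a value-preserving transformation, in the sense of Bernstein et al. (2009), with the same local node sets, deterministic local controllers, and a deterministic device of at most $430\,m(d+1)DH$ nodes.*

*(b) Given starting nodes, an initial distribution, and $J$ reward functions, a single initial lottery over $J+1$ schedules of length at most $430DH$ reproduces all $J$ values exactly.*

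**Proof:** For (a), Carathéodory's theorem writes each $V_c$ as a mixture of $d+1$ schedule value vectors. Let the new device nodes be the positions in these schedules. Map $c$ to the corresponding distribution over first positions, and map each local node to itself. This preserves the value at every state and joint node, as the definition requires.

For (b), the set of schedules does not depend on the rewards. Apply Theorem 1 to every linear combination of the reward functions, and then use separation and Carathéodory's theorem in $\mathbb R^J$. □

## 4. A Matching Lower Bound

Independent controllers need not follow a schedule. They can be redesigned from scratch, and they can randomize. We now show that this freedom saves only a constant factor in the worst case.

In the problem below, two agents that cannot communicate must stop at the same late step. The correlated controller uses the device, the local controllers, and the system state together as one large random timer. Without the device, agent 1 must count the steps alone, and it must remember a secret while doing so.

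### 4.1 A Joint Stopping Problem

Fix $k\ge2$, $n_1,\dots,n_k\ge1$, $m\ge2$, $|S|\ge44$, and $\beta\ge1/2$. We refer to agents $2,\dots,k$ as the *group*.

Let $\mu_1$ be the largest prime not exceeding $n_1$, or $1$ if $n_1=1$. Bertrand's postulate gives $\mu_1\ge n_1/2$. Let $\mu_2$ be $\prod_{j\ge2}n_j$ if this product is coprime to $\mu_1$, and one less otherwise. Then $\mu_1$ and $\mu_2$ are coprime. Set

$$\kappa=\left\lfloor\frac{|S|-8}{12}\right\rfloor-1,\qquad n=(\kappa-1)\mu_1\mu_2(m-1),\qquad\theta=(3/4)^n,\qquad\gamma=\frac1{4\mu_1^2}.$$

We have $\kappa\ge2$ and $|S|/55\le\kappa-1\le|S|/12$. It follows that

$$D/440\le n\le D/12.\tag{6}$$

**Actions** Agents 1 and 2 each choose a bit. Agent 1 also chooses a *report* in $\{0,\dots,\mu_1-1\}$. Each agent $j\ge2$ chooses a digit in $\{0,\dots,n_j-1\}$. These digits, read as a mixed-radix number, form the group's report.

**Observations** After every step, each group member observes its own digit of the number (group report $+\,1$) mod $\mu_2$. After step 0, agent 1 observes a uniform *secret* $z\in\{0,\dots,\mu_1-1\}$. All its later observations are blank.

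**States** There is a start state and an absorbing end state, both with reward 0. The transition from the start state ignores the actions. The other states are *playing states*, with four components:

- A count in $\{0,\dots,\kappa\}$, equal to 0 at step 1.
- The bit played at the previous step, taken to be 0 at step 1.
- A fuse. It is lit at step 0 and survives each transition independently with probability $\beta$. Once out, it stays out.
- A variable $Y\sim\mathrm{Binomial}(2,\bar\alpha)$, drawn afresh at each step, where $\bar\alpha$ is the current *target* divided by $\mu_1$. The target at step 1 is $z$. Afterwards it is agent 1's previous report plus its previous bit, modulo $\mu_1$.

The target is not stored in the state. Step 1 uses six separate playing states, one for each value of the fuse and of $Y$. There $Y$ is drawn from its marginal distribution, and the observation $z$ is drawn from its conditional distribution given $Y$. In all there are $12(\kappa+1)+8\le|S|$ states, and we pad with unreachable ones.

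**Rewards** In a playing state, let $\alpha$ be agent 1's report divided by $\mu_1$. The team pays an audit charge of $\alpha^2-Y\alpha+\mathbf 1[Y=2]$. In addition:

- If the two bits differ, the team pays 1 and the process ends.
- If both bits and the previous bit are 1, the process ends. If the count is then $\kappa$, the team receives the *prize* $\gamma(\theta-\mathbf 1[\text{fuse lit}])$.
- Otherwise play continues. If both bits are 1 and both reports are 0, the count rises by one, up to $\kappa$.

All rewards lie in $[-2,2]$. Conditional on the secret and all actions, the audit charge has expectation $(\alpha-\bar\alpha)^2$, as in a quadratic scoring rule (Brier, 1950). Under the same conditioning, a prize at step $t$ has expectation $\gamma(\theta-\beta^t)$.

### 4.2 The Correlated Controller

The device has nodes $0,\dots,m-1$ and starts at node 1. From $c\ne0$, it stays with probability $\beta$ and otherwise moves to $c+1$ mod $m$. From node 0, it stays or moves to node 1 with equal probability. A step spent at node 0 is a *tick*.

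Agents 1 and 2 play bit 1 exactly at ticks. Agent 1 reports its node, which it sets to the secret and then increments modulo $\mu_1$ after each tick. Each group member plays its node as its digit. It starts at 0 and, after each tick, moves to the digit it observes. Agent $i$ thus needs no more than $n_i$ nodes, and we pad to exactly $n_i$.

**Lemma 6** *This controller has value at least $6912^{-n}$.*

**Proof:** The bits always agree and agent 1 always reports the target, so only the prize contributes. Let $\tau$ be the step at which the process ends, and let $X$ be the number of earlier ticks. Then $P(X=j)=2^{-j}$ for $j\ge1$. Given $X$, the time $\tau$ is $X$ plus a sum of $X(m-1)$ independent holding times $G$, with $P(G=g)=(1-\beta)\beta^{g-1}$. These satisfy

$$\mathbb E\beta^G=\frac{\beta}{1+\beta}\ge\frac13,\qquad\frac{\mathbb E\beta^{2G}}{\mathbb E\beta^G}=\frac{\beta+\beta^2}{1+\beta+\beta^2}\le\frac23.$$

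By the Chinese remainder theorem, both reports are 0 at exactly one of any $\mu_1\mu_2$ consecutive ticks. Whether the prize is paid depends only on $X$ and $z$. It is always paid if $X=\kappa\mu_1\mu_2$, and it is paid only if $X(m-1)\ge n$. For any $X$ and $z$ at which it is paid, its expected discounted value is

$$\gamma\,\mathbb E[\theta\beta^\tau-\beta^{2\tau}\mid X]\ge\gamma\big(\theta-(2/3)^n\big)\mathbb E[\beta^\tau\mid X]\ge\frac{\gamma\theta}9\,\mathbb E[\beta^\tau\mid X].$$

All contributions are positive, so we keep only $X=\kappa\mu_1\mu_2$, for which $X\le X(m-1)\le2n$. The value is at least

$$\frac{\gamma\theta}9\,2^{-X}\,2^{-X}\,3^{-X(m-1)}\ge\frac{192^{-n}}{36\mu_1^2}\ge6912^{-n}.$$

The last step uses $36\mu_1^2\le36n^2\le36^n$. □

### 4.3 Independent Controllers

**Lemma 7** *In every independent joint controller of positive value, agent 1 has at least $n_1nH/40$ nodes.*

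**Proof:** The group's observations depend only on its own actions, and agent 1 observes only the secret. The group's action sequence is therefore independent of the pair consisting of the secret and agent 1's action sequence. Fix a group sequence whose conditional value is positive.

Let $w_1,w_2,\dots$ be agent 2's bits, and let $\tau$ be the first $t\ge2$ with $w_{t-1}=w_t=1$. Only the prize can have positive expectation, and it can be paid only at step $\tau$. Hence $\tau$ is finite and $\beta^\tau<\theta$. For $\beta\ge1/2$ we have $\ln(1/\beta)\le(2\ln2)/H$, so

$$\tau>\frac{n\ln(4/3)}{\ln(1/\beta)}\ge\frac{nH}5.$$

The *script* for secret $z$ prescribes, at each step $t=1,\dots,\tau$, the bit $w_t$ and the report $z+w_1+\dots+w_{t-1}$ mod $\mu_1$. Let $\pi$ be the probability that agent 1 departs from its script. At the first departure the process is still running, and the target is the prescribed report. That step therefore costs at least $1/\mu_1^2$ in expectation. The conditional value is at most $\beta^\tau(\gamma-\pi/\mu_1^2)$, so $\pi<1/4$. By Markov's inequality, for more than $\mu_1/2$ of the secrets, the script is followed with probability greater than $1/2$.

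Take such a secret $z$ and a step $t$ with $1\le t<\tau$. By averaging over agent 1's node at step $t$, there is a node $q(z,t)$ from which, on blank observations, the agent plays steps $t,\dots,\tau$ of this script with probability greater than $1/2$.

These nodes are distinct. Suppose that $q(z,t)=q(z',t')$. Two events of probability greater than $1/2$ intersect, so one of the two action strings is a prefix of the other. In each string, the first pair of consecutive 1 bits comes at the very end. Hence the strings are equal and $t=t'$. Comparing their first reports gives $z=z'$.

Agent 1 thus has at least $(\mu_1/2)(\tau-1)\ge n_1\tau/8\ge n_1nH/40$ nodes. □

The second main theorem follows.

**Theorem 2** *For all $k\ge2$, $n_1,\dots,n_k\ge1$, $m\ge2$, $|S|\ge44$, and $\beta\in[1/2,1)$, there are a DEC-POMDP with rewards in $[-2,2]$ and a correlated joint controller, of these sizes, whose value is at least $3^{-D}$. Every independent joint controller that gives agent 1 fewer than $n_1DH/17600$ nodes has value at most 0, however large the other agents' controllers are.*

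**Proof:** Combine Lemmas 6 and 7 with (6), noting that $6912<3^{12}$. □

### 4.4 Consequences

Any agent can take the role of agent 1, so Theorems 1 and 2 establish the order $\Theta(n_iDH)$ stated in the introduction.

Two special cases are instructive. With 44 states and two nodes in every controller and in the device, an agent may need $\Omega(2^kH)$ nodes, although no agent has more than four actions or three observations. With 44 states, memoryless agents, and a two-node device, we have $n=1$. The device is then worth at least $1/6912$ for every $\beta\ge1/2$, and recovering any of this takes $H/40$ nodes. The dependence on $H$ is thus present even when a small fixed loss is allowed.

The next corollary shows that the cost of a more accurate replacement grows logarithmically and then stops growing.

**Corollary 2** *There is a constant $\epsilon_0>0$ for which the following holds. Let $\bar D\ge88$, $\beta\ge1/2$, and $0<\epsilon\le\min\{\epsilon_0,1/H\}$. Among instances with $D\le\bar D$ and rewards in $[-2,2]$, the worst-case factor by which a local controller must grow to remove the device with loss at most $\epsilon$ is $\Theta(H\min\{\bar D,\log(1/\epsilon)\})$.*

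**Proof:** Let $y$ be the initial distribution on configurations, and let $t=\lceil H\ln(4H/\epsilon)\rceil$. Advantages have mean zero, so some path $u$ of length $t$ has $ye_u\ge0$. Following $u$ and then repeating any rule loses at most $4H\beta^t\le\epsilon$. Together with Theorem 1, this gives the upper bound.

For the lower bound, take $\epsilon_0<3^{-88}$, and let $D$ be the largest even number with $D\le\bar D$ and $3^{-D}>\epsilon$. Apply Theorem 2 with two memoryless agents, $m=2$, and $|S|=D/2$. □

We also obtain bounds on what randomization can save a single agent.

**Corollary 3** *For a given initial distribution in a POMDP, every stochastic controller with $n_1$ nodes is matched or exceeded in value by a deterministic controller with at most $430\,n_1^2|S|H$ nodes. For $n_1\ge2$, $|S|\ge44$, and $\beta\ge1/2$, there are instances that require $n_1|S|H/17600$ nodes.*

**Proof:** The first claim is Theorem 1 with $k=m=1$. For the second, take the stopping problem with two memoryless agents and a device of $n_1$ nodes. Let a single agent with no observations choose both bits. The device then serves as its stochastic controller. Any deterministic controller for this agent can be run separately by both original agents with the same value, so Theorem 2 applies. □

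## 5. Computing the Schedule

Lemma 4 already gives a way to sample tails. Sampling the prefix is not enough, because the improving prefixes may have exponentially small total probability. We instead choose the prefix one signal at a time.

### 5.1 Directed Prefix Search

Fix the starting device node $c_0$, the initial distribution $y$ on configurations, a node $c$, and a tail $x$ from $c$. For $u\in\Sigma^T$, let

$$\Gamma(u)=p(u)\,y(W(ux)-V_{c_0})$$

if $u$ is a path from $c_0$ to $c$, and let $\Gamma(u)=0$ otherwise. We seek $u$ with $\Gamma(u)>0$.

The function $\Gamma$ is a matrix product. Take one copy of $\mathbb R^d\times\mathbb R$ for each device node. For a signal $a=(c',\sigma,c'')$, let $M_a$ send $(y',g)$ in copy $c'$ to $p(a)(y'B_\sigma,\ g+y'r_\sigma)$ in copy $c''$ and annihilate the other copies. Let the row vector $z_T$ be $(y,-yV_{c_0})$ in copy $c_0$, and let the column vector $f$ be $(W(x),1)$ in copy $c$, both being zero elsewhere. Then

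$$\Gamma(a_1\cdots a_T)=z_TM_{a_1}\cdots M_{a_T}f.$$

The sum over all continuations of $j$ signals from a vector $z$ is $\Lambda_j(z)=z(\sum_aM_a)^jf$, which is easy to compute. We also need to estimate the sum of their absolute values. For this we use repeated $\ell_1$ sparsification, an idea that Bhattacharyya, Cormode, Fu, and Meel (2026) applied to total variation distance. It builds on $\ell_1$ row sampling (Dasgupta, Drineas, Harb, Kumar, & Mahoney, 2009; Cohen & Peng, 2015). Appendix B proves the version we need.

**Lemma 8** *Given rational matrices $(M_a)_{a\in\Sigma}$, a rational vector $f$, and $T\ge1$, one can construct seminorms $K_0,\dots,K_T$ in expected time polynomial in $T$ and the input length. Each is a sum of polynomially many terms $|zf_i|$, and $K_0(z)=|zf|$. With probability at least $1/2$, for all $z$ and all $1\le j\le T$,*

$$\sum_aK_{j-1}(zM_a)\le K_j(z)\le\Big(1+\frac1{2T}\Big)\sum_aK_{j-1}(zM_a).\tag{7}$$

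The search is guided by the score

$$\Phi_j(z)=\Lambda_j(z)+\tfrac12\Big(1+\frac1{2T}\Big)^{T-j}K_j(z).$$

### 5.2 Algorithmic Framework

Table 1 gives the full procedure. Every candidate is evaluated exactly before it is returned, so chance affects the running time but not the guarantee.

---

Input: A DEC-POMDP, a correlated joint controller, a starting device node $c_0$, and an initial distribution $y$ on configurations.

1. For each device node $c$, sample a tail $x_c$ as in Lemma 4.
2. For each $c$, construct the seminorms of Lemma 8. For $j=T,\dots,1$, choose the signal $a$ that maximizes $\Phi_{j-1}(z_jM_a)$, and set $z_{j-1}=z_jM_a$. Call the resulting sequence $u_c$.
3. Evaluate $x_{c_0}$ and each $u_cx_c$ by solving linear equations.
4. If one of them has value at least $yV_{c_0}$, return it. Otherwise, start again from step 1.

Output: A schedule of length at most $430DH$ and value at least $yV_{c_0}$.

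---

Table 1: Exact derandomization of a joint controller.

**Theorem 3** *For rational input given by explicit tables, the algorithm in Table 1 returns the stated output in expected time polynomial in the input length, $D$, and $H$.*

**Proof:** We show that each round succeeds with probability at least $1/8$. If $N_{c_0}(y)=0$, it succeeds whenever $x_{c_0}$ is good. Otherwise, let $c$ be the node from Lemma 5. With probability at least $1/8$, the tail $x_c$ is good and (7) holds for it.

In that case $K_T(z_T)\ge\sum_u|\Gamma(u)|$, so Lemma 5 gives $\Phi_T(z_T)>0$. By (7), $\Phi_j(z)\le\sum_a\Phi_{j-1}(zM_a)$, so the score stays positive throughout step 2. Since $\frac12(1+\frac1{2T})^T<1$, the inequality $\Phi_0(z_0)>0$ forces $\Gamma(u_c)=z_0f>0$.

Each round takes expected polynomial time. The number of signals is bounded by (1). The hubs and the index $i$ in Lemma 4 are found from matrix powers. The path to a hub and each return path are drawn by rejection sampling, with acceptance probability at least $1/2$. The rest is Lemma 8 and rational linear algebra of polynomial size. □

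## 6. Conclusion

We have determined how much memory it takes to replace a correlation device. Enlarging each local controller by a factor of order $D/(1-\beta)$ always suffices and is sometimes necessary. The same factor removes all private randomness too. For a fixed number of agents and a fixed discount factor, correlated, stochastic, and deterministic controllers are therefore polynomially equivalent in size, and the conversion is efficient. As the number of agents grows, correlation can give an exponential saving. Some questions are left open.

**A Single Agent** The bounds in Corollary 3 agree in $|S|$ and $H$ but differ by a factor of $n_1$. In the multiagent lower bound, the second agent forces one stopping time to serve for all secrets. We do not know of a substitute for this in a POMDP.

**Restricted Devices** The device in section 4 changes node slowly when $\beta$ is near 1. Theorem 1 also covers a shared fair coin, but the worst case for that device may be smaller.

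**Practical Sizes** We have not optimized the constants or tested the algorithm empirically. Because candidates can be checked exactly, an implementation can try short schedules first and keep the same guarantee.

## Appendix A. Proof of Lemma 2

The proof compares the two seminorms through the family $N+\lambda\|\cdot\|$, as in real interpolation (Bergh & Löfström, 1976). We show that slow decay would produce $n+1$ linearly independent vectors in $\mathbb R^n$.

**Proof:** The map $\Psi$ is monotone, additive, and positively homogeneous. In finite dimension, $N$ is at most a constant multiple of $\|\cdot\|$, so $\Psi^tN=O(4^{-t})\|\cdot\|$. Hence

$$G=\sum_{t\ge0}2^t\,\Psi^tN$$

is a finite seminorm, and $G=N+2\Psi G$. It suffices to prove that $G\le100^nN$. Suppose that this fails, and for $\lambda>0$ define

$$g(\lambda)=\max_{y\ne0}\frac{G(y)}{N(y)+\lambda\|y\|}.$$

The function $g$ is nonincreasing and $\lambda g(\lambda)$ is nondecreasing, so $g$ is continuous. It tends to 0 as $\lambda\to\infty$, and by assumption it exceeds $100^n$ for small $\lambda$. We can thus choose $\lambda_0>\lambda_1>\dots>\lambda_n$ with $g(\lambda_i)=g_i$, where $g_i=100^i$. Choose $y_i$ with

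$$N(y_i)+\lambda_i\|y_i\|=1,\qquad G(y_i)=g_i.$$

Applying $\Psi$ to the inequality $G\le g_i(N+\lambda_i\|\cdot\|)$ gives

$$G=N+2\Psi G\le3g_iN+\tfrac12g_i\lambda_i\|\cdot\|.$$

By the Hahn–Banach theorem, some linear functional is bounded in absolute value by $G$ and equals $g_i$ at $y_i$. A functional bounded by a sum of two seminorms splits into two functionals, one bounded by each. (Extend it from the diagonal of $\mathbb R^n\times\mathbb R^n$, again by Hahn–Banach.) We obtain functionals $\varphi_i$ and $\chi_i$ with

$$|\varphi_i+\chi_i|\le G,\qquad(\varphi_i+\chi_i)(y_i)=g_i,\qquad|\varphi_i|\le3g_iN,\qquad|\chi_i|\le\tfrac12g_i\lambda_i\|\cdot\|.$$

Since $N(y_j)\le1$ and $\|y_j\|\le1/\lambda_j$, it follows that

$$\begin{aligned}
\varphi_i(y_i)&\ge g_i/2,\\
|\varphi_i(y_j)|&\le3g_i&&\text{for }j>i,\\
|\varphi_i(y_j)|&\le g_j+\frac{g_i\lambda_i}{2\lambda_j}\le\tfrac32g_j&&\text{for }j<i.
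\end{aligned}$$

The last line uses $\lambda_ig_i\le\lambda_jg_j$.

Consider the matrix of order $n+1$ with entries $\varphi_i(y_j)/\sqrt{g_ig_j}$. Its diagonal entries are at least $1/2$. In each row, the absolute values of the other entries sum to strictly less than $(3+\frac32)\sum_{r\ge1}10^{-r}=\frac12$. The matrix is strictly diagonally dominant and hence nonsingular. This is impossible, because $y_0,\dots,y_n\in\mathbb R^n$ are linearly dependent. □

## Appendix B. Proof of Lemma 8

**Proof:** Let $n$ be the dimension, let $\xi=1/(20T)$, and let $s$ be a sample size to be fixed below. Suppose that $K_{j-1}$ has at most $s$ terms. Then

$$K(z)=\sum_aK_{j-1}(zM_a)=\sum_{i=1}^J|zf_i|,$$

with $J\le s|\Sigma|$ nonzero vectors $f_i$. If $J=0$, take $K_j=0$.

Otherwise, compute the rational leverage scores $\tau_i=f_i^\top(\sum_lf_lf_l^\top)^+f_i$, where $+$ denotes the pseudoinverse. They sum to at most $n$, and the Cauchy–Schwarz inequality gives

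$$|zf_i|\le\sqrt{\tau_i}\,\Big(\sum_l(zf_l)^2\Big)^{1/2}\le\sqrt{\tau_i}\,K(z).$$

Let $b_i=\lceil\sqrt{J\tau_i}\,\rceil$ and $b=\sum_ib_i$, so that $b\le2J\sqrt n$. Draw $s$ independent indices, choosing $i$ with probability $b_i/b$. Let $\hat K(z)$ be the average of the sampled terms $(b/b_i)|zf_i|$. Each term has mean $K(z)$ and lies between 0 and $2\sqrt{Jn}\,K(z)$. For fixed $z$, the Chernoff bound yields

$$P\big(|\hat K(z)-K(z)|>\xi K(z)\big)\le2\exp\left(-\frac{\xi^2\sqrt s}{6\sqrt{n|\Sigma|}}\right).$$

The seminorm $\hat K$ vanishes on the kernel of $K$. Modulo this kernel, the unit sphere of $K$ has a $\xi$-net of at most $(3/\xi)^n$ points. For a suitable $s$ polynomial in $n$, $|\Sigma|$, and $T$, all net points satisfy $|\hat K-1|\le\xi$, except with probability at most $1/(2T)$.

In that event, the maximum $U$ of $\hat K$ on the sphere satisfies $U\le1+\xi+\xi U$, so $U\le1+3\xi$. The minimum is at least $1-\xi-\xi U\ge1-3\xi$. Thus $K_j=\hat K/(1-3\xi)$ satisfies (7). A union bound over $j$ gives total failure probability at most $1/2$.

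Every stored vector is obtained from $f$ by multiplying by at most $T$ input matrices and $T$ rational scalars of polynomial length. All numbers therefore have polynomial length. □
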